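# A Short Proof of the Weak Convergence Criterion for Multivariate Empirical Characteristic Functions

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider independent observations $X_1,X_2,\ldots$ from a distribution function $F$ on $R^d$ with characteristic function $C$, and write $F_n$ for the empirical distribution function of the first $n$ of them. The empirical characteristic process is

$$Y_n(t)=n^{-1/2}\sum_{\nu=1}^n\big(e^{i\langle t,X_\nu\rangle}-C(t)\big)=n^{1/2}\int_{R^d}e^{i\langle t,x\rangle}\,d(F_n-F)(x). \tag{1.1}$$

We denote Lebesgue measure by $\lambda$ and the maximum-norm of $t\in R^d$ by $\|t\|$. For a nonempty compact $S\subset R^d$, $\mathscr C(S)$ is the space of continuous complex functions on $S$ with the norm $\|f\|_S=\max_S|f|$.

Marcus [15] for $d=1$, and Csörgő ([5], Theorem 3.1) for every $d$, characterized the weak convergence of $Y_n$ in $\mathscr C(S)$ by an integral condition on $C$. The condition is sufficient for every $S$, and necessary whenever $\lambda(S)>0$. (Necessity requires some restriction on $S$; see Remark 2.2.) This note gives a short, elementary proof of both statements.

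The earlier proofs rest on two substantial results. For sufficiency, [5] truncates and symmetrizes $Y_n$ and then quotes Fernique's inequality [8] for Fourier transforms of random measures. The usual route to such inequalities ([16]; [13], Chapter 13) is to apply Dudley's entropy bound conditionally, in a random metric, and then to remove the randomness of the metric by a concavity argument. The recent upper bound of [12] assumes sub-Gaussian increments, so it does not apply directly to $Y_n$ in its $L^2$ metric.

For necessity, [5] quotes Fernique's theorem [7] on stationary Gaussian processes, in the form given to it by Jain and Marcus [11]. The classical proofs of that theorem use Gaussian comparison, or Sudakov minoration together with concentration [19]. The simplest proofs of such lower bounds known to us are those of Zadik [20] and of Pathak and Zhivotovskiy [18]. They pass from a least squares estimator to a Bayes risk, then to mutual information, and then to Liu's rate-distortion integral [14].

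None of these tools is needed below. Besides the inequalities of Jensen and Cauchy-Schwarz, we use only the central limit theorem in finite dimensions, the usual tightness criterion in $\mathscr C(S)$, and the formula for shifting a Gaussian law.

Sect. 2 states the theorem and rewrites its condition as the convergence of one series. Sect. 3 proves sufficiency by averaging $Y_n$ over symmetric, nonrandom sets. Chaining with averages is a known method (cf. Bednorz [1]). So is ending a chain with a first moment bound, as in Dudley [6], and doing so near the scale $n^{-1/4}$, as in Giné and Zinn [9]. The point here is that symmetry reduces this last bound to the inequality $1-\cos\geq0$.

Sect. 4 proves necessity. Its first step is a dyadic form of the area identity of [17] and [20], and is also close to van Handel's interpolation method [10]. Its second step adapts the familiar estimate for Gaussian shifts of symmetric sets (cf. [13], Sect. 3.3). The integral estimated in its third step is an analogue of the partition function in [2]. The point here is that a Markov chain of maximum points replaces the information theory. We have not seen this chain, or the above use of symmetry, elsewhere.

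## 2. Weak Convergence

Put $R=\operatorname{Re}C$ and

$$\phi(t)=(1-R(t))^{1/2}=\Big(\int_{R^d}(1-\cos\langle t,x\rangle)\,dF(x)\Big)^{1/2}.$$

This function is even and continuous, with $\phi(0)=0$ and $\phi\leq\sqrt2$. Since

$$E\,|e^{i\langle s,X_1\rangle}-e^{i\langle t,X_1\rangle}|^2=2\phi^2(s-t), \tag{2.1}$$

it also satisfies $\phi(s-t)\leq\phi(s)+\phi(t)$. With $Q=\{t:\|t\|<\frac12\}$, its distribution function and non-decreasing rearrangement on $Q$ are

$$m(y)=\lambda\{t\in Q:\phi(t)<y\},\quad y\geq0,\qquad\quad \bar\phi(h)=\sup\{y:m(y)<h\},\quad 0<h<1.$$

Let $Y_F$ be a centred complex Gaussian process whose real and imaginary parts have the same covariances and cross-covariances as those of $Y_1$. The central limit theorem gives $Y_n\to Y_F$ in the sense of finite-dimensional distributions. The criterion of Marcus and Csörgő is

$$J=\int_0^1\frac{\bar\phi(h)}{h\,(\log\frac1h)^{1/2}}\,dh<\infty. \tag{2.2}$$

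The integral always converges at $h=1$, so only small $h$ matter.

**Theorem 2.1.** (i) *If* (2.2) *holds, then for every compact $S\subset R^d$ the process $Y_F$ has a continuous version on $S$, and $Y_n$ converges weakly to it in $\mathscr C(S)$.*

(ii) *Let $S$ be compact with $\lambda(S)>0$. If $Y_n$ converges weakly in $\mathscr C(S)$, or merely if $Y_F$ has a continuous version on $S$, then* (2.2) *holds.*

*Remark 2.2.* The statement in [5] puts no explicit restriction on $S$, but one must be understood in the necessity part. On a finite set $Y_n$ converges for every $F$, while (2.2) fails for some $F$ (see [4]). Part (ii) covers in particular every compact set with an interior point.

Both parts will be proved in terms of the radii

$$r_k=\inf\{y>0:\ m(y)\geq\exp(-4^ky^2)\},\qquad k=0,1,\ldots. \tag{2.3}$$

Clearly $\sqrt2\geq r_0\geq r_1\geq\ldots$, and the inequality in (2.3) holds for all $y>r_k$. The following calculation is akin to those of [11] and [14].

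**Lemma 2.3.** *Condition* (2.2) *holds if and only if $\sum_{k\geq0}2^kr_k^2<\infty$.*

*Proof.* Let $H(y)=(\log(1/m(y)))^{1/2}$. Since $\bar\phi(h)$ is the length of the interval $\{y\geq0:m(y)<h\}$, Fubini's theorem gives

$$J=\int_0^{\sqrt2}\int_{m(y)}^1\frac{dh}{h(\log\frac1h)^{1/2}}\,dy=2\int_0^{\sqrt2}H(y)\,dy.$$

For $y>0$, $y\neq r_k$, the inequalities $y<r_k$ and $2^k<H(y)/y$ are equivalent. Hence

$$\sum_{k\geq0}2^kr_k^2=\int_0^{\sqrt2}2y\sum_{k\geq0:\ 2^k<H(y)/y}2^k\ dy.$$

The inner sum lies between $H(y)/y-1$ and $2H(y)/y$. Therefore $J-2\leq\sum_k2^kr_k^2\leq2J$. $\square$

## 3. Sufficiency: Symmetric Averages

Let $B_k=\{u\in Q:\phi(u)\leq r_k\}$. These sets are symmetric about the origin and decrease with $k$. Letting $y\downarrow r_k$ in (2.3), we find

$$\lambda(B_k)\geq\exp(-4^kr_k^2). \tag{3.1}$$

For continuous $f$ on $R^d$ define

$$A_kf(t)=\frac1{\lambda(B_k)}\int_{B_k}f(t+u)\,du.$$

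Fix a compact set $S$ and put $K=S+Q$, so that $1\leq\lambda(K)<\infty$.

**Proposition 3.1.** *For all $n\geq1$ and $j\geq0$,*

$$E\|Y_n-A_jY_n\|_S\leq\varepsilon_j:=26\sum_{k\geq j}2^kr_k^2+2^{2-j}\log(2\lambda(K)^2).$$

*Proof.* Let $l$ be the least integer with $l\geq j$ and $2^{l+2}\geq n^{1/2}$, and write

$$Y_n-A_jY_n=(Y_n-A_lY_n)+\sum_{j\leq k<l}(A_{k+1}Y_n-A_kY_n). \tag{3.2}$$

*The first term.* Because $B_l$ is symmetric, $A_l$ multiplies the function $t\mapsto e^{i\langle t,x\rangle}$ by $1-q(x)$, where

$$q(x)=\frac1{\lambda(B_l)}\int_{B_l}(1-\cos\langle u,x\rangle)\,du\geq0.$$

Thus by (1.1), for every $t$,

$$|Y_n(t)-A_lY_n(t)|=n^{1/2}\Big|\int e^{i\langle t,x\rangle}q(x)\,d(F_n-F)(x)\Big|\leq n^{1/2}\int q\,d(F_n+F).$$

The right side does not depend on $t$, and $\int q\,dF$ is the mean of $\phi^2$ over $B_l$. Consequently

$$E\|Y_n-A_lY_n\|_S\leq2n^{1/2}r_l^2\leq8\cdot2^lr_l^2. \tag{3.3}$$

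*The sum.* Let $j\leq k<l$, so that $2^kn^{-1/2}\leq\frac14$, and let $f$ be the real or the imaginary part of $Y_n$. Put

$$D=\{(u,v)\in K\times K:\phi(u-v)\leq2r_k\}.$$

For $(u,v)\in D$, the variable $n^{1/2}(f(u)-f(v))$ is a sum of $n$ independent centred terms. Each is at most $4$ in modulus and, by (2.1), has variance at most $8r_k^2$. From $e^{|z|}\leq e^z+e^{-z}$, and $e^z\leq1+z+z^2$ for $|z|\leq1$, we get

$$E\,e^{2^k|f(u)-f(v)|}\leq2\Big(1+\frac{8\cdot4^kr_k^2}{n}\Big)^n\leq2\exp(8\cdot4^kr_k^2). \tag{3.4}$$

For $t\in S$, the difference $A_{k+1}f(t)-A_kf(t)$ is the mean of $f(u)-f(v)$ over $(t+B_{k+1})\times(t+B_k)$. This product lies in $D$, and by (3.1) its measure is at least $\exp(-5\cdot4^kr_k^2)$. Jensen's inequality therefore gives

$$\exp\big(2^k\|A_{k+1}f-A_kf\|_S\big)\leq\exp(5\cdot4^kr_k^2)\iint_De^{2^k|f(u)-f(v)|}\,du\,dv.$$

Take expectations, using (3.4) on the right and Jensen's inequality on the left. After taking logarithms we have

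$$E\|A_{k+1}f-A_kf\|_S\leq13\cdot2^kr_k^2+2^{-k}\log(2\lambda(K)^2).$$

Inserting this, for both choices of $f$, and (3.3) into (3.2) proves the proposition. $\square$

*Proof of Theorem 2.1* (i). By Lemma 2.3, $\varepsilon_j\to0$. For $s,t\in S$ the Cauchy-Schwarz inequality gives

$$|A_jY_n(s)-A_jY_n(t)|\leq\frac{\lambda\big((s+B_j)\triangle(t+B_j)\big)^{1/2}}{\lambda(B_j)}\Big(\int_K|Y_n(u)|^2\,du\Big)^{1/2}.$$

Since $E|Y_n(u)|^2=1-|C(u)|^2\leq1$, it follows that

$$\sup_nE\sup_{\substack{s,t\in S\\ \|s-t\|\leq\delta}}|Y_n(s)-Y_n(t)|\leq2\varepsilon_j+\frac{\lambda(K)^{1/2}}{\lambda(B_j)}\sup_{\|h\|\leq\delta}\lambda\big((h+B_j)\triangle B_j\big)^{1/2}. \tag{3.5}$$

For fixed $j$ the last term tends to zero with $\delta$, because translation is continuous in $L^1(R^d)$. As $j$ is arbitrary, the left side also tends to zero with $\delta$. Together with $E|Y_n(t)|^2\leq1$, this is the Arzelà-Ascoli criterion for tightness in $\mathscr C(S)$ (cf. [3]). The finite-dimensional distributions identify every limit point as the law of a continuous version of $Y_F$. $\square$

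*Remark 3.2.* The right side of (3.5) is unchanged when $S$ is translated. Hence, under (2.2), the processes $Y_n(\cdot+t_n)$ are tight in $\mathscr C(S)$ for any sequence $t_n\in R^d$. This is the tightness needed for the quantogram in Theorem 8.1 of [5], which is obtained there from a different and longer argument of Marcus.

## 4. Necessity: A Chain of Maximum Points

We first prove the form of Fernique's lower bound that we need.

**Proposition 4.1.** *Let $S$ be compact, with $\lambda(S)>0$ and $S-S\subset Q$. Let $G$ be a centred real Gaussian process on $S$ with continuous paths and $EG(s)G(t)=1-\phi^2(s-t)$. If $P\{\|G\|_S\leq L\}\geq\frac12$, then*

$$\sum_{k\geq0}2^kr_k^2\leq16L+8+2\log\frac1{\lambda(S)}.$$

*Proof.* For real continuous $f$ on $S$, select a maximum point $\tau(f)$ in a Borel measurable way. (For instance, enclose $S$ in a cube and bisect repeatedly, always keeping the first closed subcube that contains a maximum point. This rule is Borel because the functions with a maximum point in a given closed cube form a closed set.) For $t\in S$ and $k\geq0$ put

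$$\tau_k(t,f)=\tau\big(f-2^k\phi^2(\cdot-t)\big),\qquad\quad w_k(u)=\exp(-4^k\phi^2(u)).$$

*Step 1. The points $\tau_k(t,f)$ approach $t$.* Fix $t$ and $f$, and for $k\geq-1$ let $M_k$ be the maximum of $f-2^k\phi^2(\cdot-t)$ on $S$. Then $f(t)\leq M_k\leq\|f\|_S$. Evaluating the function that defines $M_{k-1}$ at $\tau_k(t,f)$, we see that

$$M_{k-1}\geq M_k+2^{k-1}\phi^2(\tau_k(t,f)-t).$$

Summation over $k\geq0$ gives $\sum_k2^k\phi^2(\tau_k(t,f)-t)\leq4\|f\|_S$. Let $E_L$ denote expectation conditional on $\{\|G\|_S\leq L\}$. We conclude that the numbers

$$c_k(t)=1+4^{k+1}E_L\,\phi^2(\tau_k(t,G)-t)$$

satisfy

$$\sum_{k\geq0}2^{-k}c_k(t)\leq2+16L,\qquad t\in S. \tag{4.1}$$

*Step 2. Moving the centre of the penalty.* We claim that for all $s,t\in S$,

$$E\,w_{k+1}(\tau_k(s,G)-t)\geq e^{-c_k(t)}\,w_k(s-t). \tag{4.2}$$

Let $\xi=2^k(G(s)-G(t))$. Then

$$\tfrac12E\xi^2=4^k\phi^2(s-t),\qquad g(u):=E\,\xi G(u)=2^k\phi^2(u-t)-2^k\phi^2(u-s).$$

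In particular $\tau_k(s,G)=\tau_k(t,G+g)$. The law of $G+g$ is the law of $G$ under the measure $\exp(\xi-\frac12E\xi^2)\,dP$, as one sees by comparing finite-dimensional Laplace transforms. The left side of (4.2) therefore equals

$$w_k(s-t)\ E\exp\big(\xi-4^{k+1}\phi^2(\tau_k(t,G)-t)\big).$$

Restrict this expectation to $\{\|G\|_S\leq L\}$ and apply Jensen's inequality to $E_L$. This bounds it below by $\frac12\exp(E_L\xi+1-c_k(t))$. Since $G$ and $-G$ have the same law, $E_L\xi=0$, and (4.2) follows.

*Step 3. Iteration.* Take independent copies $G_0,G_1,\ldots$ of $G$, fix $\theta_0\in S$, and define a Markov chain by

$$\theta_{k+1}=\tau_k(\theta_k,G_k).$$

The chain does not depend on $t$. Since $w_0\geq e^{-2}$ and $\theta_k$ is independent of $G_k$, induction on (4.2) gives

$$E\,w_k(\theta_k-t)\geq\exp\Big(-2-\sum_{j<k}c_j(t)\Big)\qquad\text{for every }t\in S.$$

Integrate over $t\in S$, using $\theta_k-S\subset Q$ on the left and Jensen's inequality on the right. If $\bar c_j$ is the mean of $c_j$ over $S$, we obtain

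$$\int_Qw_k(u)\,du\geq e^{-b_k},\qquad b_k=2+\log\frac1{\lambda(S)}+\sum_{j<k}\bar c_j. \tag{4.3}$$

Here $b_k>0$, because $\lambda(S)\leq1$.

Define $y_k>0$ by $4^ky_k^2=b_k+1$. Splitting $Q$ according to whether $\phi<y_k$ shows that the integral in (4.3) is at most $m(y_k)+e^{-b_k-1}$. Hence

$$m(y_k)\geq(e-1)e^{-b_k-1}\geq\exp(-4^ky_k^2),$$

and so $r_k\leq y_k$. Finally,

$$\sum_{k\geq0}2^kr_k^2\leq\sum_{k\geq0}2^{-k}(b_k+1)=6+2\log\frac1{\lambda(S)}+\sum_{j\geq0}2^{-j}\bar c_j,$$

and (4.1) completes the proof. $\square$

*Proof of Theorem 2.1* (ii). A weak limit of $Y_n$ in $\mathscr C(S)$ is a continuous version of $Y_F$, so under either hypothesis such a version exists. Replacing $S$ by its intersection with a suitable closed cube of side $\frac14$, we may assume that $S-S\subset Q$ while still $\lambda(S)>0$.

Let $Y,Y'$ be continuous versions of $Y_F$ on $S$ and let $\zeta,\zeta'$ be standard normal variables, all four independent. The real process

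$$G(t)=\operatorname{Re}\big(Y(t)+\zeta C(t)\big)+\operatorname{Im}\big(Y'(t)+\zeta'C(t)\big)$$

is centred, Gaussian and continuous, and

$$EG(s)G(t)=E\cos\langle s,X_1\rangle\cos\langle t,X_1\rangle+E\sin\langle s,X_1\rangle\sin\langle t,X_1\rangle=1-\phi^2(s-t).$$

As $\|G\|_S$ is finite, $P\{\|G\|_S\leq L\}\geq\frac12$ for some $L$. Proposition 4.1 and Lemma 2.3 now give (2.2). $\square$

## References

1. Bednorz, W.: A theorem on majorizing measures. Ann. Probability **34**, 1771–1781 (2006)
2. Bednorz, W., Martynek, R., Meller, R.: Dudley-type bound for stationary Bernoulli processes. Preprint, arXiv:2610.16510 (2026)
3. Billingsley, P.: Convergence of probability measures. New York: Wiley 1968
4. Csörgő, S.: Limit behaviour of the empirical characteristic function. Ann. Probability **9**, 130–144 (1981)
5. Csörgő, S.: Multivariate empirical characteristic functions. Z. Wahrscheinlichkeitstheorie verw. Gebiete **55**, 203–229 (1981)
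6. Dudley, R.M.: Central limit theorems for empirical measures. Ann. Probability **6**, 899–929 (1978)
7. Fernique, X.: Régularité des trajectoires des fonctions aléatoires gaussiennes. Lecture Notes in Mathematics **480**, 1–96. Berlin: Springer 1975
8. Fernique, X.: Continuité et théorème central limite pour les transformées de Fourier des mesures aléatoires du second ordre. Z. Wahrscheinlichkeitstheorie verw. Gebiete **42**, 57–66 (1978)
9. Giné, E., Zinn, J.: Some limit theorems for empirical processes. Ann. Probability **12**, 929–989 (1984)
10. van Handel, R.: Chaining, interpolation and convexity II: The contraction principle. Ann. Probability **46**, 1764–1805 (2018)
11. Jain, N.C., Marcus, M.B.: Sufficient conditions for the continuity of stationary Gaussian processes and applications to random series of functions. Ann. Inst. Fourier **24**, 117–141 (1974)
12. Khribch, E.M., Chérief-Abdellatif, B.-E.: Information, estimation and the sub-Gaussian comparison theorem. Preprint, arXiv:2612.31552 (2026)
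13. Ledoux, M., Talagrand, M.: Probability in Banach spaces. Berlin: Springer 1991
14. Liu, J.: Simple and sharp generalization bounds via lifting. Preprint, arXiv:2508.18682 (2025)
15. Marcus, M.B.: Weak convergence of the empirical characteristic function. Ann. Probability **9**, 194–201 (1981)
16. Marcus, M.B., Pisier, G.: Random Fourier series with applications to harmonic analysis. Princeton: Princeton University Press 1981
17. Pathak, R., Zhivotovskiy, N.: Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. Preprint, arXiv:2603.02714 (2026)
18. Pathak, R., Zhivotovskiy, N.: A remark on the majorizing measures theorem for general processes. Preprint, arXiv:2606.03973 (2026)
19. Talagrand, M.: A simple proof of the majorizing measure theorem. Geom. Funct. Anal. **2**, 118–125 (1992)
20. Zadik, I.: A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, arXiv:2605.30321 (2026)
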